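\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Exact Conformalization of the Cross-Validated Lasso\\
using a Multiparameter Homotopy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The coverage guarantee of full conformal prediction requires every stage of
the fit, including tuning, to treat the candidate point like the other
observations. The exact Lasso homotopy of Lei (2017) needs a penalty fixed in
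advance and nondegenerate data, and comes with no bound on its length. We
extend it to arbitrary data and let the penalty vary together with $q$
candidate responses. Our main theorem counts the linear pieces. For a
nonparametric class of smooth distributions, their expected number over the
usual search range is at most $n^{1+q/2}$ times a power of $\log(np)$, for
sample size $n$ and any dimension $p$. For one candidate response the exponent
$3/2$ is optimal, and the count remains polynomial over all real responses and
all positive penalties. It follows that the full conformal set of the Lasso,
tuned over a continuum of penalties by cross-validation or an information
criterion, can be computed exactly in polynomial time with high probability.
\end{abstract}

\section{Introduction}

Full conformal prediction (Vovk et al., 2005) tests a candidate response by
appending it to the sample, refitting the model and ranking the new residual.
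The accepted candidates form a prediction set that is valid for all
exchangeable data. Taken literally, the construction asks for one fit per real
number.

For the Lasso (Tibshirani, 1996), Lei (2017, Theorem 3.1) proved that these
fits form a piecewise linear path and gave a recursion for its pieces. That
theorem has three limitations. First, it assumes strict dual feasibility at
the start, nonsingular Gram matrices, and one change of support at a time.
Second, it does not bound the number of pieces. Third, the penalty $\lambda$
is fixed. The last point is statistical as well as computational. A penalty
tuned on the training sample breaks the symmetry on which the coverage proof
rests. To keep the symmetry one must tune again for every candidate, and the
resulting fits do not lie on any one of Lei's paths.

Subsequent work has mostly widened the class of losses. Ndiaye and Takeuchi
(2019) and Guha et al.\ (2023) approximate the path, Li (2024) follows it by
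differential equations, and Ndiaye and Takeuchi (2023) use root finding under
the assumption that the set is an interval. A finite grid of penalties can be
handled with one homotopy per grid value, as Duy and Takeuchi (2021) do in
selective inference. We know of no earlier exact conformalization of the Lasso
tuned over a continuum, and of no published polynomial bound on the length of
the exact conformal homotopy.

The closest complexity results concern the path in $\lambda$ alone. It can
have $(3^p+1)/2$ pieces (Mairal and Yu, 2012). For $n\ge p$ and a design
perturbed by Gaussian noise of relative size $\sigma$, Li and Singer (2018)
bound the number of pieces by $O(n^{1.1}(p/\delta\sigma)^6)$ with probability
$1-\delta$. Sharma (2026, Theorem 5.9) bounds its expectation by
$np^{5/2}\sigma^{-2}$ up to a logarithm. Their model, unlike ours, leaves the
response unperturbed. Neither result covers $p>n$ or a second parameter.

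We vary $\lambda$ and $q$ candidate responses together, so that the pieces of
the homotopy become polyhedral cells. The results are as follows.
\begin{enumerate}
\item The homotopy can be continued for every data set
(Theorem~\ref{thm:cont}). With $q=1$ and $\lambda$ fixed, this removes all
three nondegeneracy assumptions from Lei's recursion.
\item The cells determine the exact conformal set of the Lasso tuned by
cross-validation or by an information criterion (Theorem~\ref{thm:tuned}).
\item Our main result, Theorem~\ref{thm:main}, counts the cells. Over the
usual search range their expected number is at most $n^{1+q/2}$ up to
logarithms. For $q=1$ this is sharp, and the count is polynomial with no
restriction on the range. We assume no linear model, no sparsity and no
independence between covariates.
\end{enumerate}

Section~\ref{sec:back} describes the tuned conformal set.
Section~\ref{sec:method} develops the homotopy, the algorithm and the cell
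counts. Section~\ref{sec:disc} discusses what remains open.

\section{Background}\label{sec:back}

\subsection{The augmented Lasso}

We observe $(x_i,y_i)\in\R^p\times\R$ for $1\le i\le n$, and $q\ge0$ further
covariate vectors. Put $N=n+q$. Let $X$ be the $N\times p$ matrix of all
covariates, with columns $X_j$, and let
$y(t)=(y_1,\dots,y_n,t_1,\dots,t_q)'$. For
$\theta=(t,\lambda)\in\R^q\times(0,\infty)$ the augmented Lasso minimizes
\[
 \tfrac12\|y(t)-X\beta\|^2+\lambda\|\beta\|_1 .
\]
Write $r=y(t)-X\beta$ and $v=X'r$. A vector $\beta$ is a solution if and only
if $|v_j|\le\lambda$ for all $j$, with $v_j=\lambda\sign(\beta_j)$ whenever
$\beta_j\ne0$.

We use two standard facts (Tibshirani and Taylor, 2012; Tibshirani, 2013).
Some solution has linearly independent active columns. All solutions have the
same residual, namely the Euclidean projection of $y(t)$ onto
$\{u:\|X'u\|_\infty\le\lambda\}$. In particular $r$ is a $1$-Lipschitz
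function of the response, $\|r\|\le\|y(t)\|$, and $r\neq0$ if $y(t)\ne0$.

\subsection{Conformal prediction with a tuned Lasso}

Let $q=1$ and fix $0<\lambda_0\le\lambda_1<\infty$. Let $\hat\lambda(t)$ be
the largest minimizer over $[\lambda_0,\lambda_1]$ of one of the criteria
\begin{equation}\label{eq:crit}
 \sum_{f=1}^F\sum_{i\in I_f}\bigl(y_i(t)-x_i'\hat\beta^{(f)}(t,\lambda)\bigr)^2
 \qquad\text{or}\qquad
 a(d)\,\|r(t,\lambda)\|^2+b(d).
\end{equation}
The first is cross-validation. Here $I_1,\dots,I_F$ is a uniformly random
partition of $\{1,\dots,N\}$ with prescribed sizes, independent of the data.
The fit $\hat\beta^{(f)}$ omits the rows in $I_f$, and we assume that it
retains at least one training row. Leave-one-out is the case $F=N$. In the
second criterion $d$ is the number of nonzero coefficients, and $a>0$ and $b$
are nondecreasing. This form covers $C_p$, AIC and BIC, and for it we put
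$F=0$. The criteria are well defined when the fits are unique. They are then
lower semicontinuous, so $\hat\lambda(t)$ exists.

With $\hat r(t)=r(t,\hat\lambda(t))$, the conformal set is
\[
 \hat C=\Bigl\{t:\ \#\{i\le n:|\hat r_i(t)|<|\hat r_N(t)|\}<\lceil(1-\alpha)N\rceil\Bigr\}.
\]
If the observations are exchangeable, they remain so when their fold labels
are attached. The coordinates of $\hat r(y_N)$ are then exchangeable, and
hence $\PP(y_N\in\hat C)\ge1-\alpha$.

\section{Efficient and exact conformalization of the tuned Lasso}\label{sec:method}

\subsection{A piecewise linear homotopy in several parameters}

Let $\Theta\subseteq\R^q\times(0,\infty)$ be a nonempty product of intervals,
some of which may be single points.

\subsubsection{The cells of the homotopy}

A \emph{pattern} is a vector $s\in\{-1,0,1\}^p$ whose support $A$ indexes
linearly independent columns. Let $P$ be the projection onto the orthogonal
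complement of these columns. The pattern defines the affine functions
\[
 \beta^s_A(\theta)=(X_A'X_A)^{-1}\bigl(X_A'y(t)-\lambda s_A\bigr),\qquad
 r^s(\theta)=Py(t)+\lambda X_A(X_A'X_A)^{-1}s_A,
\]
with $\beta^s_{A^c}=0$ and $v^s=X'r^s$. Dropping the superscript, we have
\begin{equation}\label{eq:deriv}
 \frac{\partial r}{\partial t_i}=Pe_{n+i},\qquad
 \frac{\partial r}{\partial\lambda}=\frac{(I-P)r}{\lambda},\qquad Pr=Py(t).
\end{equation}

\begin{definition}
The \emph{cell} of $s$ is
\[
 \K_s=\{\theta\in\Theta:\ s_j\beta^s_j(\theta)\ge0\text{ for }j\in A,\quad
 |v^s_j(\theta)|\le\lambda\text{ for }j\notin A\}.
\]
An index $j$ is \emph{tight} at $\theta\in\K_s$ if $\beta_j=0$ and
$|v_j|=\lambda$. To \emph{switch} a tight index is to change $s_j$ from $0$ to
$\sign(v_j)$, or back. We write $M(\Theta)$ for the number of patterns with
nonempty cell.
\end{definition}

On $\K_s$ the vector $\beta^s(\theta)$ solves the Lasso. If a switch at
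$\theta$ produces a pattern, the new pattern gives the same $\beta$ at
$\theta$, so its cell also contains $\theta$.

\textbf{Algorithm 1.} Start a list with one pattern whose cell is nonempty.
For each listed pattern, try every switch that is available somewhere in its
cell, and append each new pattern obtained. Stop when nothing can be added.

The formulas for a new pattern follow from those of its predecessor by a
rank-one update. For fixed $q$ this costs $O(np)$ operations, like one step of
Lei's recursion. If $\Theta$ contains arbitrarily large penalties, one may
start from $s=0$.

\subsubsection{Validity of continuation}

Move along a segment in $\Theta$, and denote derivatives along it by a dot.
For a tight index $j$ put
\[
 \sigma_j=\sign(v_j),\qquad \dot a_j=\sigma_j\dot\beta_j,\qquad
 \dot b_j=\dot\lambda-\sigma_j\dot v_j .
\]
Thus $\dot b_j=0$ for $j\in A$ and $\dot a_j=0$ for $j\notin A$. Call $j$
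\emph{blocking} if $\dot a_j<0$ or $\dot b_j<0$.

\begin{theorem}\label{thm:cont}
Let the data be arbitrary, and start from a pattern and a point of its cell.
Advance along a segment in $\Theta$ while no index is blocking, and otherwise
switch the smallest blocking index. Then every switch produces a pattern, and
the end of the segment is reached after finitely many switches. Consequently
the cells listed by Algorithm~1 cover $\Theta$.
\end{theorem}

\begin{remark}
The ingredients of this theorem are classical. Exploring adjacent cells is
standard in multiparametric programming (Bemporad et al., 2002; Columbano et
al., 2009), and the smallest-index argument goes back to Murty (1974) and
Bland (1977). For degenerate paths in $\lambda$, see Tibshirani (2013),
Bringmann et al.\ (2018) and Hobson et al.\ (2026).
\end{remark}

\begin{proof}
Suppose $j\notin A$ is tight and $X_j$ lies in the span of $X_A$. Then $v^s_j$
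is a constant multiple of $\lambda$, so $\dot b_j=0$. A blocking index
therefore never destroys linear independence.

A pattern is left only at the last point of its cell on the segment. So if a
pattern recurs, all the switches in between occur at one point, where $\beta$
and $v$ stay fixed. Let $j$ be the largest index switched in such a cycle.
Compare a pattern at which $j$ is chosen to enter with one, marked by a star,
at which it is chosen to leave. We have
\[
 \sum_i(\dot\beta_i-\dot\beta_i^*)(\dot v_i-\dot v_i^*)
 =-\|X(\dot\beta-\dot\beta^*)\|^2\le0 .
\]
An index that is not switched in the cycle contributes zero. A switched index
$i$ contributes $\dot a_i\dot b_i^*+\dot a_i^*\dot b_i$. For $i<j$ this is
nonnegative, because $i$ is blocking in neither pattern. For $i=j$ it equals
$\dot a_j^*\dot b_j>0$. This is a contradiction, so no pattern recurs.

There are finitely many patterns, and when no index is blocking the current
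cell contains a further piece of the segment. Hence the end is reached.
Algorithm~1 tries every switch used here, and $\Theta$ is convex, which gives
the last claim.
\end{proof}

\subsection{The conformal algorithm for the tuned Lasso}

Let $q=1$ and let $T\subseteq\R$ be an interval, possibly the whole line. Run
Algorithm~1 on $T\times[\lambda_0,\lambda_1]$ for the full sample and for each
of the $F$ subsamples. Let $M_{\rm tot}$ be the total number of listed
patterns. The next step follows a cross-validated optimum through a planar
subdivision, an idea that Rosset (2009) used for quantile regression.

\begin{theorem}\label{thm:tuned}
Suppose that the fits entering \eqref{eq:crit} are unique. Then $\hat\lambda$
is piecewise affine on $T$, and $\hat C\cap T$ is a finite union of intervals
and points. Both can be computed exactly with a number of arithmetic
operations, comparisons and square roots that is polynomial in $n$, $p$ and
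$M_{\rm tot}$.
\end{theorem}

\begin{proof}
Draw the lines given by the inequalities of all listed cells, at most $2p$ per
cell, together with $\lambda=\lambda_0$ and $\lambda=\lambda_1$. Cut $T$ at the
vertical lines and at the abscissae of all crossings. Over each resulting open
interval the lines are ordered, and they divide the region into open
trapezoids and segments. On each of these, Theorem~\ref{thm:cont} shows that
every fit is given by one listed pattern and has constant support. The
criterion is therefore a known quadratic in $(t,\lambda)$, convex in
$\lambda$.

If the largest minimizer lies inside a trapezoid, the coefficient of
$\lambda^2$ there is positive and the minimizer is the stationary point, which
is affine in $t$. Otherwise it lies on one of the segments. So there are
polynomially many candidates for $\hat\lambda(t)$. Each is affine in $t$, is
available on an interval, and has a criterion value that is quadratic in $t$.

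Cut $T$ at the ends of these intervals, and at the isolated roots of all
pairwise differences of candidates and of their values. On each new open
interval a single candidate equals $\hat\lambda(t)$, and $\hat r(t)$ is
affine. Finally cut at the isolated solutions of
$\hat r_i(t)=\pm\hat r_N(t)$. Membership in $\hat C$ is constant between
cuts. At a cut point it is decided directly, by minimizing a piecewise
quadratic function of $\lambda$.
\end{proof}

\subsection{How many cells does the homotopy have?}

It remains to bound $M(\Theta)$. The example of Mairal and Yu (2012), with a
zero test row appended, shows that some assumption is needed.

\begin{definition}
A positive density $g$ on $\R^d$ is \emph{$L$-regular} if
$\log g(z)+L\|z\|^2/2$ is convex.
\end{definition}

\begin{assumption}\label{as}
For some $L\ge2+\log(np)$, the vectors $z_i=(x_i,y_i)$, $1\le i\le N$, are
independent, have $L$-regular densities, and satisfy
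$\E\exp\{(u'z_i)^2/L\}\le2$ for every unit vector $u$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as} the following hold, with constants $c,C>0$ depending
only on $q$.
\begin{enumerate}
\item[(a)] For $\Theta=[-L,L]^q\times[\sqrt n/L,\ e^L]$,
\[
 \E M(\Theta)\le L^C\,n^{1+q/2}.
\]
If $\lambda$ is fixed at one value in this range, the bound is $L^Cn^{q/2}$.
\item[(b)] For $q\le1$ and $\Theta=\R^q\times(0,\infty)$, we have
$\E M(\Theta)\le(npL)^C$.
\item[(c)] Let $q=1$, $p=\lfloor n/2\rfloor$ and $z_i\sim N(0,I_{p+1})$. For
$\Theta=[-1,1]\times[\sqrt n,2\sqrt n]$ and all large $n$, we have
$\E M(\Theta)\ge c\,n^{3/2}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let Assumption~\ref{as} hold with $q=1$, and use either criterion in
\eqref{eq:crit}. For any $\lambda_0,\lambda_1$ and $\delta\in(0,1)$, with
probability at least $1-\delta$ the whole set $\hat C$ is computed exactly in
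$(npL/\delta)^C$ operations. If $T\subseteq[-L,L]$ and
$\sqrt n/L\le\lambda_0\le\lambda_1\le e^L$, the expected number of homotopy
steps for $\hat C\cap T$ is at most $(F+1)L^Cn^{3/2}$.
\end{corollary}

\begin{proof}
The fits are almost surely unique, by Lemma~\ref{lem:simple} below applied to
an increasing sequence of boxes. Condition on the folds and apply
Theorem~\ref{thm:main} to each subsample, with $q=0$ for the one that omits
the test row. For the first claim, run Algorithm~1 over all parameters from
$s=0$, and use Markov's inequality and Theorem~\ref{thm:tuned}.
\end{proof}

\begin{remark}
A Gaussian law with covariance at least $L^{-1}I$ is $L$-regular. So is the
law of any random vector plus independent $N(0,L^{-1}I)$ noise, because a
mixture of exponentials of linear functions is log-convex. The response may
thus depend on the covariates nonlinearly. When the regularity and tail
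constants are bounded, one may take $L$ of order $\log(np)$, and the range in
(a) contains the customary penalties of order $\sqrt{n\log p}$. Polynomial $L$
covers arbitrary bounded data with inverse-polynomial Gaussian noise.
\end{remark}

\begin{remark}
For fixed $\lambda$ and $q=1$, part (a) bounds the expected length of Lei's
path by $L^C\sqrt n$. Part (b) makes a search range unnecessary, and so avoids
the coverage loss of up to $2/(n+1)$ incurred by searching only the sample
range. Assumption~\ref{as} is used for the running time and for uniqueness.
Whenever the fits are unique, exactness and coverage hold without it.
\end{remark}

\begin{remark}
Like Li and Singer (2018), we delete a few columns and then use their
randomness. We count vertices by a Kac--Rice formula (Aza\"is and Wschebor,
2009). Comparing a density at nearby points is a device from the smoothed
analysis of the simplex method (Dadush and Huiberts, 2018). Part (b) uses the
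divergence of the Lasso fit, familiar from work on degrees of freedom
(Tibshirani and Taylor, 2012).
\end{remark}

We now prove Theorem~\ref{thm:main}. The hypotheses persist when $L$ grows, so
we assume that $L$ exceeds a large constant depending on $q$. We write
$a\lesssim b$ for $a\le L^Cb$. Note that $n,p\le e^L$ and $M(\Theta)\le3^p$.

\subsubsection{Regular densities}

Regularity is preserved by products and by normalized restrictions to affine
subspaces. By H\"older's inequality it is also preserved by orthogonal
projections. In particular the density $\pi$ of the observed data
$(X,y_1,\dots,y_n)$ is $L$-regular. For an $L$-regular $g$, convexity gives
\begin{equation}\label{eq:tangent}
 g(z+u)\ge g(z)\exp\{u'\nabla\log g(z)-L\|u\|^2/2\}
\end{equation}
for all $z$ and $u$. On the null set where $g$ is not differentiable, a
subgradient is used.

\begin{lemma}\label{lem:dens}
Let $g$ be $L$-regular on $\R^d$.
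\begin{enumerate}
\item[(i)] $g\le(L/2\boldsymbol\pi)^{d/2}$, where
$\boldsymbol\pi=3.14\ldots$
\item[(ii)] If $d\le q+1$ and $I$ is a cube of side $h\le L^{-2}$ with a
corner at $z$, then
\[
 g(z)\le Ch^{-d}\int_Ig+L^de^{-L^3/2}.
\]
\item[(iii)] Let the unit vector $u\in\R^N$ be a function of the data other
than $X_j$, and put $\zeta=u'\nabla_{X_j}\log\pi$. Then $\E\zeta^2\le L$ and
$\PP(|\zeta|>L^2)\le2e^{-L^3/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating \eqref{eq:tangent} over $u$ gives
\[
 g(z)\le(L/2\boldsymbol\pi)^{d/2}\exp\{-\|\nabla\log g(z)\|^2/2L\}.
\]
This proves (i), and it proves (ii) when $\|\nabla\log g(z)\|>L^2$. Otherwise
\eqref{eq:tangent} gives $g\ge g(z)/C$ on $I$. For (iii), the map
$X_j\mapsto X_j+au$ preserves Lebesgue measure. Integrating
\eqref{eq:tangent} over the data therefore gives
$\E e^{a\zeta}\le e^{La^2/2}$ for all real $a$, which implies both bounds.
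\end{proof}

\subsubsection{From cells to vertices}

Let $\Theta$ be a fixed compact box. By a \emph{face} we mean a relatively
open face, including the relative interior and the corners. For a face
$\Gamma$ of dimension $k$, let $V_\Gamma$ be the number of its points with
exactly $k$ tight indices.

\begin{lemma}\label{lem:simple}
Almost surely the solution is unique throughout $\Theta$, at most
$\dim\Gamma$ indices are tight at each point of a face $\Gamma$, and
\[
 M(\Theta)\le\sum_\Gamma2^{\dim\Gamma}V_\Gamma .
\]
\end{lemma}

\begin{proof}
Fix a face $\Gamma$, a pattern $s$, a set $S$ disjoint from $A$, and signs
$(\sigma_j)_{j\in S}$. Define
\begin{equation}\label{eq:phi}
 \phi_j(\theta)=\sigma_jX_j'r^s(\theta)-\lambda,\qquad j\in S .
\end{equation}
The function $r^s$ does not involve $X_S$, and it is nonzero wherever
$\phi=0$. So the derivative of $\phi$ with respect to $X_S$ is onto at every
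zero. By Sard's theorem, for almost every $X_S$, the gradients of the $\phi_j$
along $\Gamma$ are linearly independent at every common zero in $\Gamma$.
Almost surely this holds for all of the finitely many choices made above.

Given $\theta\in\Gamma$, take a solution with independent active columns. Let
$s$ be its sign vector and $S$ its tight set. Then $|S|\le\dim\Gamma$. Suppose
a nontrivial combination of the $\sigma_jX_j$, $j\in S$, lay in the span of
$X_A$. The same combination of the $\phi_j$ would be a constant multiple of
$\lambda$. It vanishes at $\theta$, so it would vanish identically,
contradicting the independence of the gradients. Thus $X_{A\cup S}$ has
independent columns. Every solution is supported on $A\cup S$, so the solution
is unique, and exactly $2^{|S|}$ cells contain $\theta$.

Each nonempty cell has an extreme point. If that point lies in $\Gamma$, at
least $\dim\Gamma$ indices are tight there, so it is counted by $V_\Gamma$.
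\end{proof}

Corners contribute a constant, so let $k=\dim\Gamma\ge1$. For $|S|=k$,
consider the \emph{reduced} Lasso with the columns in $S$ deleted. At a fixed
$\theta$ it almost surely has no tight index, by Lemma~\ref{lem:simple} for a
one-point box. Let $r$ and $P$ be its residual and projection, and decompose
\[
 X_S=X_S^\perp+u\xi',\qquad u=r/\|r\|,\qquad \xi=X_S'u\in\R^k .
\]
Let $g$ be the conditional density of $\xi$ given $X_S^\perp$, the other
columns and the responses. It is $L$-regular. Define $\phi$ by \eqref{eq:phi}
from the pattern of the reduced problem. The equation $\phi(\theta)=0$ says
that $\xi=\xi^*:=\lambda\sigma/\|r\|$. For any event $G$ determined by the
observed data,
\begin{equation}\label{eq:KR}
 \E[V_\Gamma\one_G]=\sum_{|S|=k}\ \sum_{\sigma\in\{\pm1\}^S}\int_\Gamma
 \E\Bigl[\frac{g(\xi^*)}{\|r\|^k}\,
 \bigl(|\det\nabla\phi|\,\one_G\bigr)\big|_{\xi=\xi^*}\Bigr]\,d\theta ,
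\end{equation}
where $\nabla$ is the derivative along $\Gamma$.

To verify \eqref{eq:KR}, fix all the data except $X_S$. The points of $\Gamma$
at which the reduced problem has no tight index form finitely many disjoint
relatively open polyhedra, and $r$ is affine on each. The points counted by
$V_\Gamma$ with tight set $S$ and signs $\sigma$ are exactly the zeros of
$\phi$ in these polyhedra. They are almost surely nondegenerate, by the
preceding proof. Now apply the coarea formula to the two projections of the
smooth manifold $\{(\theta,X_S):\phi=0\}$. The normal Jacobian of $\phi$ is
$|\det\nabla\phi|$ in $\theta$ and $\|r\|^k$ in $X_S$, which gives
\eqref{eq:KR}.

\subsubsection{The count over the search range}

The sum in \eqref{eq:KR} has about $p^k$ terms, each referring to a different
reduced problem. We will move the deleted columns slightly into the inactive
region, so that all terms refer to the full problem. Only the nearly active
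indices then contribute. For the full problem at $\theta$, put
\[
 w=\min\{\|r\|/L^2,\ \lambda/2\},\qquad W=\{j:\lambda-w<|v_j|<\lambda\}.
\]

\begin{lemma}\label{lem:near}
Fix $\theta$ in the box of part (a). With probability at least $1-Ce^{-L^2}$,
\[
 |W|\lesssim n,\qquad \|X_W\|\lesssim\sqrt n,\qquad \|r\|\lesssim\sqrt n,
\]
and either $W$ is empty or $\sqrt n\lesssim w$.
\end{lemma}

\begin{proof}
\emph{Norms.} Let $Z$ have rows $z_i'$. For a unit vector $u$ and $\tau>0$,
Markov's inequality gives $\PP(\|Zu\|^2>L(N+\tau))\le e^{-\tau}$. For each set
of $m$ columns take a $\frac12$-net of size at most $5^m$, and set
$\tau=3Lm+L^2$. A union bound shows that, with probability at least
$1-e^{-L^2}$,
\begin{equation}\label{eq:norms}
 \|Z_J\|^2\le4L(N+3L|J|+L^2)\lesssim n+|J|
 \quad\text{for every set $J$ of columns.}
\end{equation}
In particular $\|r\|\le\|y(t)\|\lesssim\sqrt n$.

\emph{The size of $W$.} Let $\zeta_j$ be as in Lemma~\ref{lem:dens}(iii), with
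$u$ the direction of the residual when column $j$ is deleted. With probability
at least $1-e^{-L^2}$, we have $|\zeta_j|\le L^2$ for all $j$. Fix a sign
vector $s$. Let $\Omega_s$ be the event that these bounds hold, that $s$ is a
pattern with $\theta\in\K_s$, and that $|W|\ge m$.

For data in $\Omega_s$ and any subset $U\subseteq W$, make the replacement
\[
 X_j\longmapsto X_j+\sign(v_j)\,w\,r/\|r\|^2,\qquad j\in U .
\]
Each column moves by at most $L^{-2}$. It moves along the direction that
defines $\zeta_j$, because deleting an inactive column leaves $r$ unchanged.
By \eqref{eq:tangent}, the density $\pi$ is multiplied by at least
$e^{-2|U|}$.

The quantities $r=r^s(\theta)$ and $w$ are functions of $X_A$ and the
responses, which have not moved. After the replacement,
$|X_j'r^s(\theta)|>\lambda$ holds exactly for $j\in U$, and the signs of these
inner products are unchanged. So the new data determine both $U$ and the old
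data. For fixed $U$, $X_A$ and responses, the replacement is a piecewise
translation and preserves volume. Summing over $U$ gives
\[
 1\ge\E\bigl[\one_{\Omega_s}(1+e^{-2})^{|W|}\bigr]
 \ge(1+e^{-2})^m\,\PP(\Omega_s).
\]
There are at most $(2p+1)^N$ sign vectors with at most $N$ nonzero entries.
Taking $m=C(LN+L^2)$ makes $\sum_s\PP(\Omega_s)\le e^{-L^2}$. This bounds
$|W|$, and \eqref{eq:norms} then bounds $\|X_W\|$.

\emph{The size of $w$.} Since $\lambda\ge\sqrt n/L$, it suffices to show that
$\sqrt n\lesssim\|r\|$ when $W\ne\emptyset$. If $n\le L^3$, this follows from
$\|r\|\ge\lambda/(2\|X_j\|)$ for $j\in W$.

Otherwise let $m_0=\lfloor n/4L\rfloor$. If $|A|\ge m_0$, any $J\subseteq A$
of size $m_0$ gives $\lambda\sqrt{m_0}\le\|X_J\|\,\|r\|$, and
\eqref{eq:norms} finishes the argument. If $|A|<m_0$, note that $\|r\|$ is at
least the distance from $(y_1,\dots,y_n)$ to the span of the columns of $X_A$,
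restricted to the training rows. Fix such a set $A$ and condition on $X$.
Project the responses onto a subspace of dimension $d=\lceil n/2\rceil$
orthogonal to this span. By Lemma~\ref{lem:dens}(i) and the formula for the
volume of a ball, the projection has norm at most $e^{-3}\sqrt{d/L}$ with
probability at most $e^{-5d/2}\le e^{-n}$. There are at most
$(p+1)^{m_0}\le e^{n/2}$ such sets, and $e^{-n/2}\le e^{-L^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $G$ be the event that all observed entries have absolute value at most
$e^L$. Then $\PP(G^c)\le2N(p+1)\exp(-e^{2L}/L)\le3^{-p}$. So it suffices to
bound \eqref{eq:KR} for each face.

When $G$ holds at $\xi=\xi^*$, we have $\|r\|\ge\lambda/\|X_j\|\ge e^{-CL}$
for $j\in S$. Hence both $\|r\|^{-k}|\det\nabla\phi|$ and
$w^{-k}|\det\nabla\phi|$ are at most $e^{CL}$, where $w$ is computed from the
reduced residual.

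Apply Lemma~\ref{lem:dens}(ii) to the cube $I$ of side $h=w/\|r\|$ that
extends from $\xi^*$ towards the origin. The error term contributes at most
$e^{CL-L^3/2}\le1$ in total. The main term replaces $g(\xi^*)\|r\|^{-k}$ by
$Cw^{-k}$ times the conditional probability that $\xi\in I$. For $\xi$ in the
interior of $I$,
\[
 \lambda-w<\sigma_jX_j'r<\lambda\qquad\text{for all }j\in S .
\]
The reduced solution then solves the full problem. So $r$, $P$ and $w$ are
those of the full problem, $S\subseteq W$, and $\sigma$ is determined by the
data.

Let $l$ range over the $k$ free coordinates of $\Gamma$. By \eqref{eq:deriv},
$\|\partial_lr\|\le\gamma_l$, where $\gamma_l=1$ for a response coordinate and
$\gamma_\lambda=\|r\|/\lambda$. Moving from $\xi$ to $\xi^*$ changes each
column by at most $h\le1$ in norm. So the $(j,l)$ entry of $\nabla\phi$ at
$\xi^*$ has absolute value at most
\[
 D_{jl}=|X_j'\partial_lr|+\gamma_l+\one\{l=\lambda\}.
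\]
Expand each determinant and sum over $S\subseteq W$. This gives
\begin{equation}\label{eq:product}
 \E[V_\Gamma\one_G]\le1+C\int_\Gamma
 \E\min\Bigl\{e^{CL},\ \prod_l\frac1w\sum_{j\in W}D_{jl}\Bigr\}\,d\theta .
\end{equation}
Since $|X_j'r|\ge\lambda/2$ on $W$, the Cauchy--Schwarz inequality gives
$|W|\le2\gamma_\lambda|W|^{1/2}\|X_W\|$. Therefore
\[
 \sum_{j\in W}D_{jl}\le3\gamma_l\bigl(|W|^{1/2}\|X_W\|+|W|\bigr).
\]
On the event of Lemma~\ref{lem:near}, the factor in \eqref{eq:product} is
$\lesssim\sqrt n$ for each response coordinate and $\lesssim n/\lambda$ for
the penalty. The complementary event contributes at most $e^{CL-L^2}\le1$.
Each response ranges over an interval of length $2L$, and
$\int d\lambda/\lambda\le2L$. Hence $\E[V_\Gamma\one_G]\lesssim n^{q/2}$ if
$\lambda$ is constant on $\Gamma$, and $\E[V_\Gamma\one_G]\lesssim n^{1+q/2}$
otherwise. Lemma~\ref{lem:simple} completes the proof.
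\end{proof}

\subsubsection{The count over all responses and penalties}

As $\lambda\to0$ the fit may interpolate, and the factor $\|r\|^{-k}$ in
\eqref{eq:KR} is unbounded. The next lemma shows that a very small residual
rarely occurs together with $P\ne0$. Write $\E_y$ for expectation given the
training responses, and set
\[
 \kappa=\E_y\bigl[\|\nabla_X\log\pi\|_F\,\|X\|_F\bigr].
\]
By Lemma~\ref{lem:dens}(iii) and Cauchy--Schwarz, $\E\kappa\le LNp$.

\begin{lemma}\label{lem:rot}
Fix $\theta$ and $\rho>0$, and delete any fixed set of columns. Put $y=y(t)$
and $\Psi=1+\log_+(\|y\|/\rho)$. Then, almost surely,
\[
 \E_y\frac{\tr P}{\max\{\|r\|,\rho\}}\le\frac{N\Psi(1+\kappa)}{\|y\|}.
\]
\end{lemma}

\begin{proof}
Let $\psi(a)=a/\rho$ for $a\le\rho$ and $\psi(a)=1+\log(a/\rho)$ for $a>\rho$.
The map $r\mapsto r\,\psi(\|r\|)/\|r\|$ has a symmetric Jacobian $H$, whose
eigenvalues are $\psi(\|r\|)/\|r\|$ and $\psi'(\|r\|)$. They lie between
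$1/\max\{\|r\|,\rho\}$ and $\psi(\|r\|)/\|r\|\le1/\rho$.

Let $\Phi(X,y)$ be the image of the Lasso residual under this map. Then
$\|\Phi\|\le\Psi$, and $\Phi$ is $\rho^{-1}$-Lipschitz in $y$. Almost surely
no index is tight, and the derivative of $\Phi$ in $y$ is $HP$. Since
$\tr(HP)\ge\tr P/\max\{\|r\|,\rho\}$, it suffices to bound $\E_y[b'HPb]$ by
$\Psi(1+\kappa)/\|y\|$ for each vector $b$ of an orthonormal basis.

For $b=y/\|y\|$, the identity $Py=Pr$ gives
$|b'HPb|\le\|H\|\,\|r\|/\|y\|\le\Psi/\|y\|$.

For a unit vector $b\perp y$, let $Q_\epsilon$ rotate $y$ towards $b$ by the
angle $\epsilon$. Rotating the rows of the data rotates the residual, so
\[
 \Phi(X,Q_\epsilon y)=Q_\epsilon\Phi(Q_\epsilon'X,y).
\]
Rotations preserve volume and $\pi$ is locally Lipschitz. So the conditional
densities of $X$ and $Q_\epsilon'X$ differ by at most $|\epsilon|\kappa$ in
total integral. Hence
\[
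 \bigl|\E_y\,b'\Phi(X,Q_\epsilon y)-\E_y\,b'\Phi(X,y)\bigr|
 \le|\epsilon|\,\Psi(1+\kappa).
\]
Divide by $|\epsilon|$ and let $\epsilon\to0$. By dominated convergence the
left side tends to $\|y\|\,|\E_y\,b'HPb|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $q=1$. We first reduce to an exponentially large box, and then show that
its size enters only through a logarithm.

Let $f$ be a nonzero polynomial in the data, with integer coefficients and
degree at most $d$. For $0<\eta\le1$,
\begin{equation}\label{eq:poly}
 \PP(|f|<\eta^d)\le2d\eta\sqrt L .
\end{equation}
Indeed, suppose $f$ has degree $d_1$ in its first variable, with leading
coefficient $f_1$. Then $|f|\ge|f_1|\eta^{d_1}$ unless that variable is within
$\eta$ of one of $d_1$ complex roots. Its conditional density is at most
$\sqrt L$. The polynomial $f_1$ has degree at most $d-d_1$, so induction on
the number of variables proves \eqref{eq:poly}.

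After multiplication by $\det(X_A'X_A)$, the inequalities of a cell have
coefficients that are integer polynomials in the data, of degree at most
$2N+2$. For a nonempty cell, maximize $\mu$ subject to these inequalities, to
$0\le\mu\le\min\{1,\lambda\}$, and to either $t\ge0$ or $t\le0$. For one of
the two choices the maximum is positive. It is attained at a vertex, whose
coordinates are ratios of $3\times3$ minors by Cramer's rule. Over all sign
vectors there are at most $C3^pp^3$ such minors, each of degree at most
$6N+6$.

By the tail assumption and \eqref{eq:poly}, there are numbers $2\le R\le B$
with $R+\log B\le(npL)^C$, and an event $G$ with $\PP(G^c)\le3^{-p}$, on which
the following hold.
\begin{itemize}
\item Every column of $X$, and the vector of training responses, has norm at
most $R$.
\item The entry $y_1$, and each of the minors that is not the zero polynomial,
has absolute value in $[B^{-1/2},B^{1/2}]$.
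\end{itemize}
The upper bounds in the second item follow from the first by expanding the
determinants. On $G$, every nonempty cell meets the box
$[-B,B]\times[1/B,B]$. We apply Lemma~\ref{lem:simple} and \eqref{eq:KR} to
this box.

At $\xi=\xi^*$ we have $\sigma_jX_j'r=\lambda$. So \eqref{eq:deriv} gives
\[
 \partial_t\phi_j=\sigma_jX_j'Pe_N,\qquad
 \partial_\lambda\phi_j=-\sigma_jX_j'Pr/\lambda .
\]
If $G$ holds there, these are at most $R\,\one\{P\ne0\}$ and $R\|r\|/\lambda$
in absolute value, and $\|r\|\ge\rho:=1/(BR)$. Also $g\le L$. The integrand in
\eqref{eq:KR} is therefore at most $2LR^2$ times
\[
 \frac{\tr P}{\lambda\max\{\|r\|,\rho\}},\qquad
 \frac{\tr P}{\max\{\|r\|,\rho\}},\qquad\text{or}\qquad\frac1\lambda,
\]
according as $\Gamma$ is the interior, an edge with $\lambda$ fixed, or an
edge with $t$ fixed.

Apply Lemma~\ref{lem:rot} to the first two expressions. For training responses
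compatible with $G$, each of $\Psi$, $\int_{-B}^Bdt/\|y(t)\|$ and
$\int_{1/B}^Bd\lambda/\lambda$ is at most $C\log B$. Summing over $S$ and
$\sigma$ yields
\[
 \E M(\Theta)\le C\,p^2LR^2\,N(1+LNp)(\log B)^3\le(npL)^{C'} .
\]
For $q=0$ the same reduction leads to the interval $[1/B,B]$, and only the
integrand $1/\lambda$ occurs.
\end{proof}

\subsubsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\Gamma$ be the interior of $\Theta$. We first show that
$M(\Theta)\ge V_\Gamma$ almost surely. At a point counted by $V_\Gamma$, let
$s$ be the sign vector of the solution and $S$ the tight pair. Each of the
four patterns valid there has residual $r^s-PX_S\beta_S$. So $\phi$ is a
linear function of that pattern's two constraints indexed by $S$. Since
$\nabla\phi$ is nonsingular, these two constraints have independent gradients,
and the cell has a corner at the point. The four cells cover a neighborhood
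and have disjoint interiors. Their exterior angles at the point thus add up to
one full turn. The exterior angles of a single convex polygon also add up to
one full turn, so $V_\Gamma\le M(\Theta)$.

Now fix $\theta$, $S$ and $\sigma$ in \eqref{eq:KR}, with $G$ the sure event.
Here $g$ is the standard normal density on $\R^2$. Given the reduced problem,
the rows of $\nabla\phi$ at $\xi^*$ are independent Gaussian vectors with
covariance
\[
 \Sigma=\Delta'(I-uu')\Delta,\qquad \Delta=[\,Pe_N,\ (I-P)r/\lambda\,].
\]
The absolute determinant is even and convex in each row, so centering the rows
does not increase its mean. That mean is therefore at least
$c\sqrt{\det\Sigma}$. Let $\operatorname{area}(\cdot,\cdot)$ denote the area
of a parallelogram. Computing the volume spanned by $r$ and the columns of
$\Delta$, and using $X_A'(I-P)r=\lambda s_A$, we find
\[
 \sqrt{\det\Sigma}
 =\frac{\operatorname{area}(Py(t),Pe_N)}{\|r\|}\cdot\frac{\|(I-P)r\|}{\lambda}
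 \ge\frac{\operatorname{area}(P_0y(t),P_0e_N)}{\|y(t)\|}\cdot
 \frac{\sqrt{|A|}}{\|X_{S^c}\|}.
\]
Here $P_0$ projects onto the orthogonal complement of all columns outside $S$.

The projection $P_0$ is uniformly distributed, has rank at least $N/2$, and is
independent of the responses. So, with probability tending to one uniformly in
$\theta$, the last area is at least $c\sqrt n$, $\|y(t)\|\le2\sqrt n$, and
$\|X_{S^c}\|\le3\sqrt n$. Then $c\sqrt n\le\|P_0y(t)\|\le\|r\|\le2\sqrt n$,
and $g(\xi^*)\ge c$.

An index $j\notin S$ is active if $|X_j'\tilde r|>\lambda$, where $\tilde r$
is the residual with column $j$ deleted as well. The vector $\tilde r$ is
independent of $X_j$ and has norm at least $\|P_0y(t)\|$. So $j$ is active
with probability at least $c$. Since $|A|\le n$, it follows that
$\PP(|A|\ge cn)\ge c$ for a smaller $c$.

Each expectation in \eqref{eq:KR} is thus at least $c/n$. There are at least
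$cn^2$ pairs $S$, and $\Gamma$ has area $2\sqrt n$. Hence
$\E V_\Gamma\ge cn^{3/2}$.
\end{proof}

\section{Discussion}\label{sec:disc}

In Theorem~\ref{thm:main}(a), each candidate response costs a factor $\sqrt n$
and the penalty costs a factor $n$. The dimension enters only through
logarithms, because at most about $n$ covariates are nearly active at a given
parameter value. Tuning can therefore be brought inside the conformal
procedure, with its finite-sample guarantee intact, at polynomial cost.

Several limitations remain. The counts require a density, so they do not cover
discrete covariates, although Theorem~\ref{thm:cont} does. We have not
optimized the powers of $L$, the degree in part (b), or the planar computation
in Theorem~\ref{thm:tuned}. Running times are counted in exact real
arithmetic, and we report no implementation.

Finally, the lower bound applies to algorithms that list every cell. The
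conformal set depends only on the cells met by the graph of $\hat\lambda$.
Whether that graph can be certified while visiting only about $\sqrt n$ cells
is an open question.

\section*{References}
{\small
Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random
Processes and Fields}. Wiley.

Bemporad, A., Morari, M., Dua, V. and Pistikopoulos, E. (2002). The explicit
linear quadratic regulator for constrained systems. \emph{Automatica} 38.

Bland, R. (1977). New finite pivoting rules for the simplex method.
\emph{Math. Oper. Res.} 2.

Bringmann, B., Cremers, D., Krahmer, F. and M\"oller, M. (2018). The homotopy
method revisited: computing solution paths of $\ell_1$-regularized problems.
\emph{Math. Comp.} 87.

Columbano, S., Fukuda, K. and Jones, C. (2009). An output-sensitive algorithm
for multi-parametric LCPs with sufficient matrices. In \emph{Polyhedral
Computation}. AMS.

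Dadush, D. and Huiberts, S. (2018). A friendly smoothed analysis of the simplex
method. \emph{STOC}.

Duy, V. N. L. and Takeuchi, I. (2021). Parametric programming approach for more
powerful and general Lasso selective inference. \emph{AISTATS}.

Guha, E., Ndiaye, E. and Huo, X. (2023). Conformalization of sparse generalized
linear models. arXiv:2307.05109.

Hobson, M., Butcher, L. and Lentati, L. (2026). CLASSO: a practical primal
path-following algorithm for the constrained LASSO. arXiv:2610.17024.

Lei, J. (2017). Fast exact conformalization of Lasso using piecewise linear
homotopy. arXiv:1708.00427.

Li, D. (2024). Generalized fast exact conformalization. \emph{NeurIPS}.

Li, Y. and Singer, Y. (2018). The well tempered Lasso. arXiv:1806.03190.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization
path. arXiv:1205.0079.

Murty, K. (1974). Note on a Bard-type scheme for solving the complementarity
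problem. \emph{Opsearch} 11.

Ndiaye, E. and Takeuchi, I. (2019). Computing full conformal prediction set
with approximate homotopy. arXiv:1909.09365.

Ndiaye, E. and Takeuchi, I. (2023). Root-finding approaches for computing
conformal prediction set. \emph{Machine Learning} 112.

Rosset, S. (2009). Bi-level path following for cross validated solution of
kernel quantile regression. \emph{J. Mach. Learn. Res.} 10.

Sharma, D. (2026). Computational complexity of data-driven configuration for
integer programming, clustering, and learning algorithms. arXiv:2611.41887.

Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso.
\emph{J. Roy. Statist. Soc. B} 58.

Tibshirani, R. J. (2013). The Lasso problem and uniqueness. \emph{Electron. J.
Stat.} 7.

Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in Lasso problems.
\emph{Ann. Statist.} 40.

Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a
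Random World}. Springer.
\par}
\end{document}
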